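# A Short Proof of the Detection Limit for Faint Curved Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** How strong a spurious edge can be found in an image that contains only noise? Ofir, Galun, Alpert, Brandt, Nadler and Basri proved that if all curves are searched, the detection threshold at noise level $\sigma$ is asymptotically at least $\sigma/\sqrt{2\pi}$. We give a short, self-contained proof with the same constant. We confine the curve to two adjacent rows, where each column can be optimized separately. The best response is then an average of independent terms. A shift of the two rows recovers the monotone curve of the original statement. The same idea applies to wider filters, to the 4-connected lattice and to beam-curves.

## 1 Introduction

This note concerns the faintest edge that can be detected by thresholding matched filters. Averaging along a longer curve suppresses more noise, but there are more long curves on which noise can imitate an edge. Ofir et al. [1] showed that the first effect wins for straight segments and not for general curves.

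Their main theorem is the lemma in [1, Sec. 4.2] together with its consequence. The lemma gives, in pure noise, a monotone curve of length $L$ whose response has mean $\sigma/\sqrt{2\pi}$ and variance $O(1/L)$. The consequence is that the threshold for the set of all curves cannot tend to zero. Their proof grows the curve greedily, quotes the moments of a Gaussian maximum, and applies the strong law to the adaptively selected responses.

We observe that the bound for all curves needs no sequential construction. On two adjacent rows *every* choice of one point per column is a curve, so the maximum over $2^L$ curves splits into $L$ maxima of two numbers. The required moments take one line each, and Chebyshev's inequality gives a bound at every finite length.

One ingredient of [1] remains. To make the curve monotone on their lattice we use their greedy rule, and for that clause our only saving is the direct computation of the moments. For curves that run along pixel borders, we obtain monotonicity and the same constant with no sequential rule.

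## 2 Previous work

Alpert et al. [2] related the detection threshold to the number of candidate curves. Their formula was applied to the beam-curve binary tree in [3] and [1]. In [1] it is derived approximately, by treating the responses as independent. The greedy proof in [1] takes its moments from Nadarajah and Kotz [4].

In statistics, union bounds for such searches are standard; see [5] for segments and [6, Sec. 3] for paths. In a related model with a known starting point, Arias-Castro et al. [6] detect paths of vanishing contrast by a different test. The limit studied here therefore concerns thresholding, not all possible tests.

Choosing the better of two routes in each of many independent blocks is an old device in percolation theory [7]; see also Graham [8, Lemma 4.2]. We apply it with blocks that are single columns, which loses nothing in the constant of [1]. None of these results is used in our proofs.

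## 3 Problem setup

In a *pure noise image* the pixels $I(x,y)$ are independent $\mathcal N(0,\sigma^2)$ variables. The filter of even width $w$ returns

$$
r(x,y)=\frac1w\sum_{j=1}^{w/2}\bigl(I(x,y+j)-I(x,y-j)\bigr).
$$

For $w=2$ this is the filter $\frac12(1,0,-1)^T$ of the lemma in [1].

A *curve* $\Gamma$ of length $L$ is a path $p_0,\dots,p_L$ of distinct points in the 8-connected lattice. It is *monotone* if all its steps lie in one closed coordinate quadrant. Its response is

$$
R(\Gamma)=\frac1L\sum_{i=1}^L r(p_i).
$$

We put $p_0=(0,0)$ and assume that $r$ is defined at all points within distance $L$ of $p_0$.

Fix a false alarm rate $0<\delta<1$. The *detection threshold* $T^*$ of a finite set $\mathcal F$ of curves is the least $T$ such that, in pure noise,

$$
P\Bigl(\max_{\Gamma\in\mathcal F}|R(\Gamma)|\le T\Bigr)\ge 1-\delta. \tag{1}
$$

Throughout, $\mu=\sigma/\sqrt{2\pi}$.

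## 4 Bounds on the detection threshold

### 4.1 Upper bound for any set of curves

We first ask which threshold is high enough. The formula of [1, Eq. (6)] needs neither independence nor approximation.

**Proposition.** *If $\mathcal F$ has $K$ members, whose responses are centered Gaussians of variance at most $\sigma^2/(wL)$, then*

$$
T^*\le \sigma\sqrt{\frac{2\ln(K/\delta)}{wL}}. \tag{2}
$$

*Proof.* The standard normal density satisfies $\varphi(t+u)\le e^{-t^2/2}\varphi(u)$ for $t,u\ge0$. Integrating over $u\ge 0$ gives $P(|Z|>t)\le e^{-t^2/2}$ for standard normal $Z$. So each response exceeds the right side of (2) in absolute value with probability at most $\delta/K$. Sum over $\mathcal F$. $\square$

The variance condition is the working assumption of [1]. It holds for straight segments computed by linear interpolation and the trapezoidal rule. Indeed, such a response averages independent columns (or rows), each of variance at most $\sigma^2/w$, with weights at most $1/L$.

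An image of $N$ pixels has at most $N^2$ segments. Their threshold is thus $O\bigl(\sigma\sqrt{\ln N/(wL)}\bigr)$, which vanishes when $\ln N=o(L)$.

### 4.2 Lower bound for the set of all curves

We next ask whether the threshold can vanish when every curve is a candidate. The following statement contains the lemma of [1] and its consequence.

**Theorem.** *Let $w=2$ and $L\ge1$, and let $I$ be a pure noise image.*

1. *There is a curve $\Gamma=\Gamma(I)$ of length $L$, starting at $p_0$, with $\mathbb E\,R(\Gamma)=\mu$ and $\operatorname{Var}R(\Gamma)\le\sigma^2/L$. It can be chosen monotone.*
2. *For the set of all curves of length $L$, and also for the set of monotone ones,*
$$
T^*\ge\mu-\frac{\sigma}{\sqrt{(1-\delta)L}}.
$$
*In particular, $\liminf_{L\to\infty}T^*\ge\sigma/\sqrt{2\pi}$.*

*Proof.* Put $a=r(x,y)$, $b=r(x,y+1)$ and

$$
m(x,y)=\max(a,b)=\tfrac12(a+b)+\tfrac12|b-a|. \tag{3}
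$$

The difference $b-a$ is half a signed sum of four distinct pixels, so it is $\mathcal N(0,\sigma^2)$. Hence $\mathbb E\,m=\frac12\sigma\sqrt{2/\pi}=\mu$ and $\operatorname{Var}m\le\mathbb E(a^2+b^2)=\sigma^2$.

In each column $x=1,\dots,L$, take whichever of rows $0$ and $1$ has the larger $r$. These points form a curve from $p_0$, with

$$
R(\Gamma)=\frac1L\sum_{x=1}^L m(x,0). \tag{4}
$$

The terms come from different columns, so they are independent. This gives the stated mean and variance.

For a monotone curve, compare instead rows $y_{x-1}$ and $y_{x-1}+1$, where $y_{x-1}$ is the row taken in the previous column and $y_0=0$. Given the earlier columns, $y_{x-1}$ is fixed and column $x$ is still pure noise. So the terms $m(x,y_{x-1})$ are again independent with the same law.

Finally, if $T<\mu$ satisfies (1), Chebyshev's inequality gives

$$
1-\delta\le P\bigl(R(\Gamma)\le T\bigr)\le\frac{\sigma^2}{L(\mu-T)^2},
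$$

and part 2 follows. $\square$

Now consider a fixed true edge whose noise-free response is $c\neq0$, and whose observed response has variance $O(1/L)$. In a search over straight segments with $\ln N=o(L)$, a straight such edge passes the threshold with probability tending to one. In a search over all curves, this probability tends to zero whenever $|c|<\mu$.

The exact variance found in [1] also follows at once. We have $\max(a,b)^2+\min(a,b)^2=a^2+b^2$, and the two squares on the left have the same law by the symmetry $I\mapsto-I$. Thus $\mathbb E\,m^2=\sigma^2/2$ and $\operatorname{Var}R(\Gamma)=\frac{\sigma^2}{2L}\bigl(1-\frac1\pi\bigr)$.

### 4.3 Other filters, noise models and lattices

Extensions of three kinds are mentioned without proof in [1]. We give one of each.

**Wider filters.** For general $w$, the difference $b-a$ still involves exactly four pixels, now with weights $\pm1/w$. The same proof gives mean $2\mu/w$ and variance at most $2\sigma^2/(wL)$.

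**Other noise.** Let the pixels be i.i.d. and nonconstant, with finite variance. Then $a$ and $b$ are centered, and $b-a$ has positive variance. The same proof applies with $\mu$ replaced by $\frac12\mathbb E|b-a|>0$.

**The 4-connected lattice.** Return to Gaussian noise and let curves run along pixel borders. The response of a unit step is half of the pixel on its left minus the pixel on its right, and $R$ is the average over the steps.

Travel up the diagonal, from the lower left to the upper right corner of each pixel $d_k=I(k,k)$. If $d_k\ge0$, go east and then north, keeping the pixel on the left. Otherwise go north and then east, keeping it on the right. Stop after $L$ steps.

This staircase is monotone. Each step beside $d_k$ has response $\frac12(|d_k|\pm z)$, where $z$ is an off-diagonal pixel whose position and sign in this expression are determined by $d_k$. Its mean is therefore $\frac12\mathbb E|d_k|=\mu$. Steps beside $d_k$ and $d_l$ depend on disjoint pixels when $|k-l|\ge2$, so $\operatorname{Var}R=O(1/L)$.

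A related sequential rule, which also tests the signs of single pixels and attains $\mu/2$, appears in a commented-out passage of the arXiv source of [1].

## 5 Beam-curves

The beam-curve tree of [1], [3] halves the image recursively down to tiles of $5\times5$ pixels, with neighboring tiles sharing a side. Its candidate curves are segments across the finest tiles, concatenated at the interfaces of sibling tiles. In [1] they are counted using a recursion, an estimate of typical length and an empirical fit. The conclusion is that formula (2) stays of order at least $\sigma/\sqrt w$. A single strip gives this directly.

Let $L$ be the width of a tile, and fix a row of finest tiles inside it, away from the top and bottom of the image. Consider the polygons with vertices $(4k,y_k)$, where $0\le k\le L/4$ and $y_k\in\{0,\dots,4\}$ is the height within this row. Each has length $L$ in the maximum norm used in [1].

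Each is also a candidate, by induction on the tree: a horizontal cut leaves the polygon in one child, and a vertical cut splits it at a vertex. Hence $K\ge5^{L/4}$, and the right side of (2) is at least $\sigma\sqrt{\ln5/(2w)}$.

Since (2) is only an upper bound, we also check that $T^*$ itself stays positive. Let $8$ divide $L$, and compute responses from $r$ by the trapezoidal rule. Between $(8k,0)$ and $(8k+8,0)$, choose the better of the flat route and the route through $(8k+4,4)$.

The two routes differ in seven columns. In each of these, the highest and the lowest pixel used belong to one route only. The difference of the two sums is therefore a centered Gaussian of variance at least $14\sigma^2/w^2$. By the identity in (3), the larger sum has mean at least $\sqrt{14}\,\mu/w$.

The interiors of the blocks and the columns $x=8k$ are all independent, and the latter contribute mean zero. The response thus has mean at least $\sqrt{14}\,\mu/(8w)$ and variance $O(1/L)$. Chebyshev's inequality gives

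$$
\liminf T^*\ge\frac{\sqrt{14}\,\mu}{8w}>0
$$

along these lengths. We do not claim the order $\sigma/\sqrt w$ for $T^*$ itself.

## 6 Conclusion

The detection limit $\sigma/\sqrt{2\pi}$ is already forced by the curves that stay within two rows of the image. For these curves the search decouples into independent comparisons, and the limit is the mean of the larger of two filter values. Similar independent choices give a positive limit for staircases and for beam-curves.
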